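# Worst-Case Complexity of the Forward-Backward Sweep Method and the Decentralized Riccati Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear-quadratic-Gaussian case, memory-limited decentralized stochastic control leads to the decentralized Riccati equation. It is solved by forward-backward sweeps, which are known to decrease the cost. We determine how many sweeps the worst case requires. If the coefficients, horizon and initial cost gap are bounded and the run stays well conditioned, then $O(\varepsilon^{-2})$ sweeps reach residual $\varepsilon$ in any dimension. This order is sharp. In an example with $4(n+1)$ controllers and uniformly bounded data, the sweeps converge from zero to the best linear control, but at least $4^n$ are needed to halve the cost gap. For data and accuracy given in binary, finding any approximate solution is CLS-hard, and finding one that costs no more than the zero control is PLS-complete. The example and these two complexity results concern two-stage problems: memories are scalar, coefficients switch once, and all randomness lies in a nondegenerate Gaussian initial state.

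## I. INTRODUCTION

Controllers in a sensor network or a robot team act on different information and can store little of it. Memory-limited decentralized stochastic control (ML-DSC), introduced by Tottori and Kobayashi [1], models this situation by giving each controller a finite-dimensional memory.

In the linear-quadratic-Gaussian (LQG) problem, the optimality conditions of [1] couple a forward covariance equation to a backward equation, the decentralized Riccati equation. The forward-backward sweep method (FBSM) integrates the two in turn. Its convergence is a central argument in [1] for the tractability of ML-DSC. The underlying theorem [2] says that the cost never increases, and it gives no rate.

We ask how far this guarantee can be strengthened. For bounded, well-conditioned runs, we show that the worst-case number of sweeps needed for residual $\varepsilon$ is $\Theta(\varepsilon^{-2})$. The lower bound uses only $O(\log(1/\varepsilon))$ controllers, so it is exponential in their number. It is not caused by a bad local minimum, because the run does converge to the best linear control.

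We then consider arbitrary algorithms. With binary input, solving the equation approximately is hard for CLS, the class that captures gradient descent [3]. If the answer must also be no worse than the initial control, the task is complete for the local search class PLS [4]. Our example and both complexity statements concern the two-stage problems of Sec. IV, which have scalar memories, one switch of coefficients, and no noise after time zero.

The upper bound follows the usual analysis of monotone schemes [2], [5], and our contribution lies in the lower bounds. Lower bounds of order $\varepsilon^{-2}$, or nearly so, are known for general smooth objectives [6], [7]. There the objective can be designed freely, whereas ours must be an LQG cost. The idea of a winding valley comes from Nesterov's Chebyshev–Rosenbrock function [8], on which Jarre [9] showed that piecewise linear descent paths need exponentially many segments. We construct a circular version that is exactly an LQG cost with unit control weight.

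Earlier hardness results in decentralized control concern global optimization of discrete Witsenhausen problems [10], [11] or stabilization with constrained gains [12]. They do not apply to an equation that expresses only stationarity. Our reductions start instead from results on stationary points [13], [14].

Sec. II recalls the equation and the method. Sec. III gives the upper bound. Sec. IV introduces two-stage problems, Sec. V states the lower bounds, and Sec. VI concludes. The proofs are collected in the Appendix.

## II. REVIEW OF MEMORY-LIMITED DECENTRALIZED STOCHASTIC CONTROL

### A. Linear-quadratic-Gaussian problem

Following [1], let $s=(x,z^1,\dots,z^N)$ collect the system state and the memories. Controller $i$ chooses $u^i$ as a function of $(t,z^i)$. The dynamics and cost are

$$ds_t=\Big(As_t+\sum_iB_iu^i_t\Big)dt+\sigma\,d\omega_t,\qquad s_0\sim\mathcal N(0,\Sigma_0),$$

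$$J=\mathbb E\Big[\int_0^T(s_t^\top Qs_t+u_t^\top Ru_t)\,dt+s_T^\top Ps_T\Big].$$

The coefficients are bounded and piecewise continuous in time. We assume $Q,P\succeq0$ and that $R\succ0$ is block diagonal. We take the mean to be zero, since in [1] it is governed by a separate, ordinary Riccati equation.

A linear control is $u^i=F_i(t)z^i$ with bounded gains, abbreviated $u=Fs$. Let $\|F\|$ be the $L^2$ norm in time of the Frobenius norm, and put $J_{\rm lin}=\inf_FJ[F]$. The covariance $\Sigma^F$ and the cost-to-go matrix $\Phi^F$ solve

$$\dot\Sigma=(A+BF)\Sigma+\Sigma(A+BF)^\top+\sigma\sigma^\top,\qquad\Sigma(0)=\Sigma_0,\tag{1}$$

$$-\dot\Phi=Q+F^\top RF+(A+BF)^\top\Phi+\Phi(A+BF),\qquad\Phi(T)=P.\tag{2}$$

The optimality condition of [1] is

$$F=G(\Sigma^F,\Phi^F),\qquad G_i(\Sigma,\Phi):=-R_{ii}^{-1}B_i^\top\Phi\,\Sigma_{sz^i}\Sigma_{z^iz^i}^{-1}.\tag{3}$$

Indeed, define $K_i$ by $K_is=\Sigma_{sz^i}\Sigma_{z^iz^i}^{-1}z^i$. Inserting (3) into (2) gives the decentralized Riccati equation

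$$-\dot\Phi=Q+A^\top\Phi+\Phi A-\Phi BR^{-1}B^\top\Phi+\sum_i(I-K_i)^\top\Phi B_iR_{ii}^{-1}B_i^\top\Phi(I-K_i).$$

We call $F$ a *solution* if it satisfies (3). The *residual* of a gain $F$ is

$$\rho(F):=\|F-G(\Sigma^F,\Phi^F)\|.$$

### B. Forward-backward sweep method

Write $\Sigma^k,\Phi^k$ for the matrices belonging to $F^k$. In continuous time, FBSM [1], [2] is the iteration

$$F^{k+1}=\begin{cases}G(\Sigma^k,\Phi^{k+1}),&k\text{ even},\\ G(\Sigma^{k+1},\Phi^k),&k\text{ odd}.\end{cases}\tag{4}$$

An even step integrates the decentralized Riccati equation backward with the covariance frozen. An odd step integrates (1) forward with $\Phi$ frozen. Each step is one *sweep*, and all integrations are exact.

## III. UPPER BOUND ON THE NUMBER OF SWEEPS

To separate slow convergence from poor scaling, we fix $M\ge1$. A run is *$M$-regular* if all its sweeps exist, $T\le M$, $J[F^0]-J_{\rm lin}\le M$, and

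$$A,\ B,\ R,\ R^{-1},\ F^0,\ \Sigma^k,\ \Phi^k,\ (\Sigma^k_{z^iz^i})^{-1}$$

have operator norm at most $M$ for all $t,k,i$.

**Theorem 1.** *There is a constant $C_M$, depending only on $M$, such that every $M$-regular run satisfies*

$$\rho(F^{k+1})^2\le C_M\big(J[F^k]-J[F^{k+1}]\big).\tag{5}$$

*In particular, $\rho(F^k)\le\varepsilon$ for some $k\le\lceil MC_M\varepsilon^{-2}\rceil$.*

*Proof.* See Appendix A. ∎

## IV. TWO-STAGE PROBLEM

### A. Problem formulation

We divide the controllers into senders and receivers, as in classical signaling problems [15], [16]. Senders are active on $[0,1)$ and receivers on $[1,2]$. Let $\chi_i(t)$ be the indicator of the active interval of controller $i$. The data are:

- a Gaussian vector $\zeta\sim\mathcal N(0,\Gamma)$ in $\mathbb R^N$, with $\Gamma\succ0$;
- a matrix $D$ with $D_{il}=0$ unless $i$ is a receiver and $l$ a sender;
- a reference gain $\hat g\in\mathbb R^N$;
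- a quadratic form $q(a,\zeta)$ that involves $\zeta$ only through its sender coordinates, with $q(\cdot,0)$ positive definite on $\mathbb R^N$.

The *two-stage problem* has $x,z\in\mathbb R^N$, $T=2$, $R=I$, $Q=0$, $\sigma=0$, and

$$\dot x_i=\chi_i(t)(\hat g_iz^i+u^i),\qquad\dot z=D\dot x.$$

Initially $z_0=\zeta$, and $x_0\sim\mathcal N(0,I)$ is independent of $\zeta$. The terminal cost is

$$s^\top Ps=\lambda q(x,z)-\sum_i(x_i-\hat g_iz^i)^2+\mu|z-Dx|^2.\tag{6}$$

We choose $\lambda\ge1$ so that (6) is at least $|x|^2$ on the subspace $z=Dx$. This is possible because $q(x,Dx)=q(x,0)$. We then choose $\mu$ so that $P\succeq0$. Both choices depend only on the least eigenvalue of $q(\cdot,0)$, the operator norms of $q$ and $D$, and $\max_i|\hat g_i|$.

### B. Problem reformulation

For $g\in\mathbb R^N$, define random vectors $m,a$, first for senders and then for receivers, by

$$m=\zeta+Da,\qquad a_i=g_im_i.$$

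We call $a_i$ the action of controller $i$. Put $f(g)=\mathbb E\,q(a,\zeta)$ and $v_i(g)=\mathbb E\,m_i^2$. Then $f$ is a polynomial of degree at most four.

Gains outside the active intervals do not affect the state and only add cost. For $F$ vanishing there, set

$$g_i=\hat g_i+\int F_i\,dt,\qquad\tilde F_i=F_i-\chi_i\int F_i\,dt.$$

We call such an $F$ a *step gain* if $\tilde F=0$.

**Theorem 2.** *In a two-stage problem, every $F$ vanishing outside the active intervals satisfies*

$$J[F]={\rm const}+\lambda f(g)+\sum_iv_i(g)\|\tilde F_i\|^2.\tag{7}$$

*The solutions of (3) are exactly the step gains with $\nabla f(g)=0$. For every step gain,*

$$\rho(F)^2=\sum_i\Big(\frac{\lambda\,\partial_if(g)}{2v_i(g)}\Big)^2.\tag{8}$$

*Proof.* See Appendix B. ∎

## V. LOWER BOUNDS

### A. Number of sweeps

**Theorem 3.** *There are absolute constants $M,c,\Delta>0$ with the following property. For each $n\ge1$, there is a two-stage problem with $4(n+1)$ controllers, with $P,\Sigma_0,\Sigma_0^{-1}$ of operator norm at most $M$, and with $J[0]-J_{\rm lin}=\Delta$, such that:*

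*(a) Exactly one solution $F^*$ has cost at most $J[0]$, and $J[F^*]=J_{\rm lin}$.*

*(b) The run from $F^0=0$ is $M$-regular and converges to $F^*$, with $J[F^k]-J_{\rm lin}\le\Delta e^{-ck/4^n}$.*

*(c) For every $k<4^n$, this run has $J[F^k]-J_{\rm lin}>\Delta/2$ and $\rho(F^k)\ge c2^{-n}$.*

*(d) Every continuous path of linear controls that starts at $0$, keeps the cost at most $J[0]$, and halves the cost gap has length at least $2^n/4$.*

*Proof.* See Appendix C. ∎

For small $\varepsilon$, take the largest $n$ with $c2^{-n}>\varepsilon$. By (c), residual $\varepsilon$ requires at least $c^2/(4\varepsilon^2)$ sweeps. Thus the order in Theorem 1 cannot be improved.

To describe the example, we pair the real gains into complex numbers $y_j$ for senders and $w_j$ for receivers. Up to an additive constant,

$$f=\sum_{j=0}^n\big(|w_j-y_j|^2+|\bar w_jy_j-1|^2\big)+\frac1{32}\sum_{j=0}^{n-1}|y_{j+1}-w_jy_j|^2+\kappa|y_0-\mathrm i|^2,\tag{9}$$

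where $\kappa$ is a small absolute constant. The first sum holds $y_j\approx w_j$ near the unit circle. The second makes each angle twice the preceding one. The last term pulls $y_0$ from its initial value $1$ to $\mathrm i$, and this quarter turn forces $y_n$ to rotate about $2^{n-2}$ times.

The limit $F^*$ is nonzero for only eight controllers, and all the others return to where they began. Part (d) shows that this detour is shared by every method that follows a continuous descent path.

### B. Arbitrary algorithms

Consider two search problems. The input to both is a two-stage problem with rational data and a rational $\varepsilon>0$, all written in binary.

- **RICCATI:** find a rational step gain with $\rho(F)\le\varepsilon$.
- **RICCATI-DESCENT:** find a rational step gain with $\rho(F)\le\varepsilon$ and $J[F]\le J[0]$.

By Theorem 2, the restriction to step gains excludes no exact solution. The first problem accepts any approximate solution, including a saddle point. The second adds the guarantee that FBSM provides.

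**Theorem 4.** *RICCATI is CLS-hard, and RICCATI-DESCENT is PLS-complete.*

*Proof.* See Appendix D. ∎

Hence no solver runs in time polynomial in the data length and $\log(1/\varepsilon)$, unless every problem in CLS is solvable in polynomial time. Unlike Theorem 3, these reductions use exponentially large coefficients.

### C. Comparison with completely observable stochastic control

If every controller sees the whole extended state, then $K_i=I$. The covariance drops out of the backward equation, and one sweep gives the optimum. The lower bounds therefore come from the dependence of $K_i$ on the covariance. This is the coupling of estimation and control that distinguishes the decentralized Riccati equation from the ordinary one.

## VI. CONCLUSION

On $M$-regular runs, for any sufficiently large fixed $M$, FBSM needs $\Theta(\varepsilon^{-2})$ sweeps in the worst case. Even with bounded data and convergence to the best linear control, the number of sweeps can be exponential in the number of controllers. For two-stage problems with binary data, finding an approximate solution no worse than the zero control is exactly as hard as general local search.

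Our examples have one switch of coefficients and no process noise. We do not know whether the same bounds hold for time-invariant systems with uniformly nondegenerate noise. We make no claim about optimality among nonlinear controls.

## APPENDIX

### A. Proof of Theorem 1

Put $h(F;\Sigma,\Phi)=\operatorname{tr}[(F^\top RF+2\Phi BF)\Sigma]$. Integrating the derivative of $\operatorname{tr}(\Phi^{F'}\Sigma^F)$ gives the LQG form of [2, Lemma 1]:

$$J[F]-J[F']=\int_0^T\big[h(F;\Sigma^F,\Phi^{F'})-h(F';\Sigma^F,\Phi^{F'})\big]dt.\tag{10}$$

Completing the square, with $G=G(\Sigma,\Phi)$, gives

$$h(F)-h(G)=\sum_i\operatorname{tr}\big[(F_i-G_i)^\top R_{ii}(F_i-G_i)\Sigma_{z^iz^i}\big].$$

Consequently, the $L^2$ gradient of the cost is

$$\nabla_iJ=2R_{ii}\big(F_i-G_i(\Sigma^F,\Phi^F)\big)\Sigma^F_{z^iz^i}.\tag{11}$$

We also need partial sweeps. Let $I_\tau=[T-\tau,T]$ for even $k$ and $I_\tau=[0,\tau]$ for odd $k$. Let $F^{k,\tau}$ equal $F^{k+1}$ on $I_\tau$ and $F^k$ elsewhere.

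For even $k$, the cost-to-go matrix of $F^{k,\tau}$ equals $\Phi^{k+1}$ on $I_\tau$, and we apply (10) to $(F^k,F^{k,\tau})$. For odd $k$, its covariance equals $\Sigma^{k+1}$ on $I_\tau$, and we apply (10) to $(F^{k,\tau},F^k)$. With $E=F^{k+1}-F^k$, both cases give

$$J[F^k]-J[F^{k,\tau}]=\int_{I_\tau}\sum_i\operatorname{tr}\big[E_i^\top R_{ii}E_i\Sigma_{z^iz^i}\big]dt,\tag{12}$$

where $\Sigma$ is the covariance used in (4). This identity requires the sweep to exist only on $I_\tau$.

On an $M$-regular run, (12) gives $\|E\|^2\le M^2(J[F^k]-J[F^{k+1}])$. The blocks of a gain occupy disjoint rows and columns, so every $F^k(t)$ has operator norm at most $M^5$. Subtracting two copies of (1) and of (2), and applying Gronwall's inequality, we obtain

$$\sup_t\big(|\Sigma^{k+1}-\Sigma^k|_{\rm Fr}+|\Phi^{k+1}-\Phi^k|_{\rm Fr}\big)\le C(M)\|E\|.$$

The map $G$ extracts the $(u^i,z^i)$ blocks of $-R^{-1}B^\top\Phi\Sigma$ and multiplies them by $\Sigma_{z^iz^i}^{-1}$. This extraction increases neither the Frobenius norm nor the operator norm. Hence, on the matrices of the run, $G$ is Lipschitz in Frobenius norm with a constant depending only on $M$.

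By (4), $\rho(F^{k+1})\le C'(M)\|E\|$, which proves (5). Summing (5) over $k$ gives the last assertion. ∎

### B. Proof of Theorem 2

From the start of its active interval onward, $z^i$ is constant and equals $m_i$. Thus the terminal state is $(x_0+a,m)$, with $x_0$ independent of $(a,m)$. It follows that

$$\mathbb E\,q(x_T,z_T)=f(g)+{\rm const},\qquad\mathbb E(x_{T,i}-\hat g_iz_T^i)^2=1+v_i(g_i-\hat g_i)^2.$$

The vector $z-Dx$ is constant in time, and the control cost is

$$\sum_iv_i\big[(g_i-\hat g_i)^2+\|\tilde F_i\|^2\big].$$

Adding these contributions gives (7).

At all times, $z^i$ is a linear combination of the coordinates of $\zeta$ with coefficient one on $\zeta_i$. Therefore

$$\Sigma^F_{z^iz^i}(t)\ge\lambda_{\min}(\Gamma).\tag{13}$$

Outside the active interval, $B_i=0$ and so $G_i=0$. Every solution therefore vanishes there. For gains that vanish there, $F\leftrightarrow(g-\hat g,\tilde F)$ is an orthogonal decomposition. By (7), the two components of $\nabla J$ are

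$$\lambda\nabla f+\sum_i\|\tilde F_i\|^2\nabla v_i\qquad\text{and}\qquad(2v_i\tilde F_i)_i.\tag{14}$$

Together with (11), this proves the remaining assertions. ∎

### C. Proof of Theorem 3

**1) Construction.** For each $j=0,\dots,n$, take two senders with initial memories $\xi_{j1},\xi_{j2}$ and actions $a_{j1},a_{j2}$. Take also two receivers with actions $b_{j1},b_{j2}$, whose memories at time $1$ are

$$\eta_{j1}+a_{j1}+a_{j2},\qquad\eta_{j2}+a_{j1}-a_{j2}.$$

This defines $D$, whose norm is $\sqrt2$. Up to transposition, the only nonzero covariance blocks are

$$\mathbb E\,\xi_j\xi_j^\top=I,\qquad\mathbb E\,\xi_j\xi_{j+1}^\top=\frac18\begin{pmatrix}1&1\\-1&1\end{pmatrix},\qquad\mathbb E\,\eta_j\eta_j^\top=\nu_jI,$$

where $\nu_j=32/33$ for $j<n$ and $\nu_n=1$. Then $\frac12I\preceq\Gamma\preceq\frac32I$.

Identify each pair with a complex number, and let $\gamma=e^{\mathrm i\pi/4}$. If $p_j$ and $r_j$ are the sender and receiver coordinates of $g$, put $y_j=\gamma p_j$ and $w_j=\gamma r_j$. Direct calculation gives

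$$\mathbb E|a_j|^2=|y_j|^2,\qquad\mathbb E|b_j|^2=|w_j|^2(\nu_j+|y_j|^2),$$

$$\mathbb E\operatorname{Re}(b_j\xi_j)=\operatorname{Re}(\bar w_jy_j),\qquad\mathbb E\operatorname{Re}(a_0\bar\xi_0)=\sqrt2\operatorname{Im}y_0.$$

For the coupling between levels, drop $j$ and let a prime denote level $j+1$. Then

$$\begin{aligned}8\,\mathbb E\big[(b_1-b_2)a_1'+(b_1+b_2)a_2'\big]&=p_1'\big[r_1(p_1-p_2)-r_2(p_1+p_2)\big]\\&\quad+p_2'\big[r_1(p_1+p_2)+r_2(p_1-p_2)\big].\end{aligned}$$

In complex notation, this is $8\,\mathbb E\operatorname{Re}(\gamma b_j\bar a_{j+1})=\operatorname{Re}(w_jy_j\bar y_{j+1})$. Now define

$$\begin{aligned}q={}&\sum_{j=0}^n\big[|a_j|^2+|b_j|^2-4\operatorname{Re}(b_j\xi_j)\big]\\&+\frac1{32}\sum_{j<n}\big[|a_{j+1}|^2+|b_j|^2-16\operatorname{Re}(\gamma b_j\bar a_{j+1})\big]\\&+\kappa\big[|a_0|^2-\sqrt2\operatorname{Re}(a_0\bar\xi_0)\big].\end{aligned}$$

The moment formulas show that $\mathbb Eq$ equals (9) up to a constant, which we drop. At $\xi=0$ we have $q\ge\frac34\sum_j(|a_j|^2+|b_j|^2)$.

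Let $\hat g$ correspond to $y_j=w_j=1$, so that each $|\hat g_i|=1/\sqrt2$. We may take $\lambda=8$ and an absolute constant $\mu$. All coefficient matrices, and $\Sigma_0^{-1}$, then have uniformly bounded operator norm.

The only zero of $f$ is $y_j=w_j=e^{\alpha_j^*}$, where $\alpha_j^*=\mathrm i\pi2^{j-1}$. Let $F^*$ be the corresponding step gain. By (7), it attains $J_{\rm lin}$. Since $f(\hat g)=2\kappa$, we have $\Delta=16\kappa$.

Every control with $J[F]\le J[0]$ has $g\in\Omega:=\{f\le2\kappa\}$. On $\Omega$, uniformly in $j$ and $n$,

$$|y_j|-1,\quad|w_j|-1,\quad w_j-y_j,\quad y_{j+1}-w_jy_j\quad\text{are all }O(\sqrt\kappa).\tag{15}$$

We fix $\kappa\le1/512$ small enough for the estimates below. From now on, constants $C,c'$ may depend on $\kappa$ but not on $n$.

**2) Regularity.** Let $F$ vanish outside the active intervals and satisfy $J[F]\le J[0]$. By (7), (13) and (15), $\|\tilde F\|^2\le2\Delta$ and $\max_i\|F_i\|\le C$.

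Each state transition is a product of at most two maps

$$(x,z)\mapsto(x+\Theta z,\ z+D\Theta z),$$

where $\Theta$ is diagonal with bounded entries. The control cost along any trajectory is at most $\max_i\|F_i\|^2|z_T|^2$. Hence $\Sigma^F$ and $\Phi^F$ have operator norm at most $C$, while $\Sigma^F_{z^iz^i}\ge1/2$.

By (12) and induction, these bounds apply to every partial sweep for as long as it exists. The differential equation of the sweep thus stays in a compact set on which its right-hand side is Lipschitz. Every sweep therefore exists, and the run is $M$-regular for an absolute $M$.

**3) Path length.** Along a path as in (d), choose continuous logarithms $\alpha_j$ of $y_j$, starting at zero. By (15), $\alpha_{j+1}-2\alpha_j$ stays within $1/10$ of $2\pi\mathrm i\mathbb Z$. By continuity it stays within $1/10$ of zero. Thus

$$|\alpha_n-2^n\alpha_0|\le2^n/10.$$

We also have $|y_j|\ge0.9$ throughout.

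At the endpoint, $f\le\kappa$, so $|y_0-\mathrm i|\le1$. This gives $\sin(\operatorname{Im}\alpha_0)\ge|y_0|/2\ge0.45$, and hence $|\alpha_n|\ge0.35\cdot2^n$. The curve traced by $y_n$ has length at least $0.9|\alpha_n|\ge2^n/4$. Since $F\mapsto y_n$ is 1-Lipschitz, (d) follows.

Suppose that $K$ sweeps halve the gap. By (12), the partial sweeps form such a path. During sweep $k$, the point $y_n$ travels a distance of at most

$$\int_0^1|F^{k+1}-F^k|_{\rm Fr}\,dt\le\|F^{k+1}-F^k\|.$$

Moreover, (12) and (13) give $\sum_k\|F^{k+1}-F^k\|^2\le2\Delta=32\kappa$. By the Cauchy–Schwarz inequality,

$$2^n/4\le\sqrt{32\kappa K}.$$

Therefore $K\ge4^n$, which is the first part of (c).

**4) A gradient inequality.** We claim that

$$f\le C4^n|\nabla f|^2\quad\text{on }\Omega.\tag{16}$$

At a point of $\Omega$, choose a logarithm $\alpha_0$ of $y_0$ nearest to $\alpha_0^*$. Using (15), choose successive logarithms $\beta_j$ of $w_j$ and $\alpha_{j+1}$ of $y_{j+1}$ so that $\beta_j-\alpha_j$ and $\alpha_{j+1}-\alpha_j-\beta_j$ are $O(\sqrt\kappa)$.

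Join $(\alpha^*,\alpha^*)$ to $(\alpha,\beta)$ by a straight segment with parameter $t\in[0,1]$. Along it, each term of (9) is a positive multiple of

$$e^{2t\theta}|e^{t\delta}-1|^2,\qquad\theta\in\mathbb R,\quad\theta=O(\sqrt\kappa).$$

Here $\delta$ is $\beta_j-\alpha_j$, $\bar\beta_j+\alpha_j$, $\alpha_{j+1}-\alpha_j-\beta_j$ or $\alpha_0-\alpha_0^*$, respectively. The first three are $O(\sqrt\kappa)$. The last is within $O(\sqrt\kappa)$ of $\mathrm i[-\pi/2,\pi/2]$, because $|y_0-\mathrm i|^2\le2$.

The logarithmic derivative of a nonzero term at $t=1$ is

$$2\theta+2\operatorname{Re}\frac{\delta e^\delta}{e^\delta-1}.$$

For $\theta=0$ and $\delta=\mathrm i\phi$ with $|\phi|\le\pi/2$, this equals $\phi\cot(\phi/2)\ge\pi/2$, with the continuous extension at zero. For small $\kappa$, it is therefore at least $1$ in every case. Thus $df/dt\ge f$ at $t=1$.

Each $\delta$ also satisfies $|\delta|\le C\sqrt f$. Consequently,

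$$\alpha_{j+1}-\alpha_{j+1}^*=2(\alpha_j-\alpha_j^*)+O(\sqrt f),$$

and $|\alpha_j-\alpha_j^*|+|\beta_j-\alpha_j^*|\le C2^j\sqrt f$. The velocity of $g$ at $t=1$ is thus at most $C2^n\sqrt f$. Hence $f\le C2^n\sqrt f\,|\nabla f|$, which proves (16).

**5) Convergence.** For $F$ as in step 2, the quantities $v_i$ and $|\nabla v_i|$ are bounded. By (14), $\|\tilde F\|\le\|\nabla J\|$ and

$$\lambda|\nabla f|\le\|\nabla J\|+C\|\tilde F\|^2\le C\|\nabla J\|.$$

Combining this with (7), (11) and (16) gives

$$J[F]-J_{\rm lin}\le C4^n\rho(F)^2.\tag{17}$$

This proves (a) and the second part of (c).

Finally, let $\Delta_k=J[F^k]-J_{\rm lin}$. Inequalities (5) and (17) give $\Delta_k\ge(1+c'4^{-n})\Delta_{k+1}$, which yields the rate in (b). Since $\Omega$ is compact and $f$ has only one zero, (7) implies $F^k\to F^*$. ∎

### D. Proof of Theorem 4

We use two known results.

- **[13]** Finding a Karush–Kuhn–Tucker (KKT) point of a rational quadratic polynomial on $[-1,1]^d$ is CLS-complete.
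- **[14]** Let $\varphi:\mathbb R^2\to\mathbb R$ be bounded with Lipschitz gradient. The input consists of polynomial-time machines evaluating $\varphi$ and $\nabla\varphi$, together with the two bounds and $\delta>0$ in binary. Finding $x$ with $|\nabla\varphi(x)|\le\delta$ is PLS-hard.

Below, "poly" means a polynomial in the length of the instance being reduced.

**1) Arithmetic circuits.** We adapt the standard encoding of gates by squared penalties. Consider a circuit with input $x$, affine gates and product gates. Let $\psi$ be a convex quadratic function of its wire values, without constant term. Let $\Psi(x)$ be the value of $\psi$ when the circuit is evaluated exactly.

Take independent standard Gaussians $\xi,\eta$, and introduce the following controllers and penalties.

- Each wire has three senders, with memories $\xi,\eta,\xi+\eta$, gains $X,X',X''$ and actions $a,a',a''$. Its penalty is $(a+a'-a'')^2$, with expectation $(X-X'')^2+(X'-X'')^2$.
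- A gate $X_3=c_0+c_1X_1+c_2X_2$ has penalty $(a_3-c_0\xi-c_1a_1-c_2a_2)^2$, with expectation $(X_3-c_0-c_1X_1-c_2X_2)^2$.
- A gate $X_3=X_1X_2$ has one receiver, with memory $\eta+a_1$, gain $w$ and action $b$. Its penalty is $(b-a_2'-a_3)^2$, with expectation $(w-X_2')^2+(wX_1-X_3)^2$.
- One extra sender has memory $\xi$, and its penalty is its squared action. It makes $\xi$ available to $q$.

The total expected penalty is $|e|^2$, where $e$ lists the bracketed differences and the extra gain. Each non-input gain is determined by earlier gains and one entry of $e$. Hence $g\mapsto(x,e)$ is a bijection with a polynomial inverse $g(x,e)$.

Let $\beta\ge1$ and $0<\nu\le1$. Define $q$ as the sum of three parts: $\psi$ applied to the wire actions, with its linear terms multiplied by $\xi$; the penalties multiplied by $\beta$; and $\nu^2$ times the sum of all squared actions. To make $\Gamma\succ0$, add independent noise of variance $\nu^2$ to every initial memory except the extra one. Then

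$$f=\psi(X)+\beta|e|^2+r(g),\qquad r\ge\nu^2S,\quad S:=\sum_ig_i^2v_i.\tag{18}$$

The inequality holds because the added noise is independent of $(\xi,\eta)$ and the first two parts of $q$ are convex in the actions.

Let $U\ge2$ bound the circuit constants and the coefficients of $\psi$. The coefficients of the quartic $r$ are at most $\beta\nu^2(NU)^{O(1)}$. The map $g(x,e)$ consists of at most $N$ successive operations of degree at most two. Its first and second derivatives are therefore at most $(NU)^{O(N)}$ wherever $|g|_\infty\le U+1$.

It follows that there is a computable $W=(NU)^{O(N)}$ with the following property. If either $g(x,0)$ or $g(x,e)$ has entries bounded by $U$, and $W|e|\le1$, then

$$r\le W\beta\nu^2,\qquad|\nabla\Psi(x)|\le W\big(|e|+\beta\nu^2+\rho(F)\big).\tag{19}$$

Indeed, the first-derivative bound keeps $|g(x,te)|_\infty\le U+1$ for $0\le t\le1$. Differentiate (18) in $x$ at fixed $e$, which removes the term $\beta|e|^2$. Bound $\nabla f$ by (8), and use the second-derivative bound to replace $e$ by zero.

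All parameters chosen below, as well as $\lambda$ and $\mu$, have polynomially many bits.

**2) CLS-hardness.** Let $p(x)=x^\top Hx+h^\top x$ with $H$ symmetric, scaled so that the absolute values of all entries of $H$ and $h$ sum to at most $1$. Call $x\in[-1,1]^d$ a $\delta$-KKT point if

$$\partial_kp\le\delta\ \text{ whenever }x_k>-1,\qquad\partial_kp\ge-\delta\ \text{ whenever }x_k<1.$$

It suffices to find one for a suitable $\delta=2^{-\rm poly}$. To see this, fix its coordinates that equal $\pm1$, keep its list of inequalities, and minimize $\delta\ge0$ over the cube by linear programming. The optimal value has polynomial bit length, so it is zero if the initial $\delta$ is small enough.

Choose $L=2^{\ell+1}\ge16d$ with $L(1-\delta/4)^{L-1}\le\delta/4$. We can take $\ell=O(\log(d/\delta))$. Use the circuit $X_{k0}=x_k$, $X_{k,j+1}=X_{kj}^2$ for $j<\ell$, and set

$$\psi=x^\top(H+I)x+h^\top x-\sum_kX_{k1}+\sum_kX_{k\ell}^2.$$

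This function is convex, and $\Psi=p+\sum_kx_k^L$. Take $\hat g=0$ and $U=6$. Choose $\beta\ge32d$, then $\nu$, and then $\varepsilon$, so that

$$W\sqrt{8d/\beta},\ \ W\beta\nu^2,\ \ W\varepsilon\ \le\ \delta/12,\qquad2LN\varepsilon\le\nu^2.$$

Let $F$ be any answer to RICCATI. We first show that its gains are bounded.

Give weight $\pi_i=2^j$ to the three gains of wire $X_{kj}$ and to the receiver that squares it. Give weight $1$ to the extra gain, and put $\mathcal V=\sum_i\pi_ig_i\partial_i$. Each entry of $e$ is weighted homogeneous of degree at least one, so $\mathcal V|e|^2\ge2|e|^2$.

In this circuit, the added noise of a sender reaches only its own action and at most one receiver's action. These two actions have no cross term in $q$. Hence $r$ is a nonnegative combination of squares of nonconstant monomials, and $\mathcal Vr\ge2r$.

On the other hand, $v_i\le3+S$, so

$$\sum_i|g_i|v_i\le\tfrac12\sum_i(g_i^2+1)v_i\le2N(1+S).$$

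By (8) and (18), $|\mathcal Vf|\le2LN\varepsilon(1+S)\le1+r$. Let $Y=\max(1,\max_{k,j}|X_{kj}|)$. Applying $\mathcal V$ to (18) now gives

$$L\sum_kX_{k\ell}^2+2\beta|e|^2\le1+Y+2dY\le4dY.$$

Thus $X_{k\ell}^2\le Y$ and $|e|\le\sqrt Y/4$. For $j<\ell$, the receiver gain differs from $X_{kj}$ by at most $3|e|$, so

$$X_{kj}^2\le Y+4|e|Y\le2Y^{3/2}.$$

It follows that $Y\le4$. Then $|e|\le\sqrt{8d/\beta}$, and every gain is at most $6$ in absolute value.

We can now apply (19), which gives

$$|\partial_kp(x)+Lx_k^{L-1}|\le\delta/4.$$

Since $|\partial_kp|\le8$ on $[-4,4]^d$, this forces $|x_k|<1$. Round every coordinate with $|x_k|>1-\delta/4$ to its sign. Each partial derivative of $p$ changes by at most $\delta/2$. For rounded coordinates, $Lx_k^{L-1}$ has the required sign, and for the others it is at most $\delta/4$ in absolute value. The result is a $\delta$-KKT point.

**3) Approximation by a circuit.** Rescale the instance of [14] so that $1\le\varphi\le2$, and put $\varphi_1(x)=\varphi(4x/\delta)$. We construct, in polynomial time, a circuit whose output $\tilde\varphi$ is within $1/10$ of $\varphi_1$ in value and gradient on $[-3,3]^2$. Its wires will be bounded there by $2^{\rm poly}$.

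Let $h=2^{-k}$. For $c\in\{0,1\}^2$ and $l=1,2$, set

$$t_l=\frac{x_l/h-c_l+1}{2},\qquad\theta_c(x)=\prod_l\sin^2(\pi t_l).$$

Then $\sum_c\theta_c=1$ and $|\nabla\theta_c|=O(1/h)$. Let $T_c(x)$ be the first-order Taylor polynomial of $\varphi_1$ at the grid point $h(c+2\lfloor t\rfloor)$, with coefficients rounded to accuracy $h^2$. Its errors in value and gradient are at most $2^{\rm poly}h^2$ and $2^{\rm poly}h$, with constants independent of $h$. For a polynomial $k$, the sum $\sum_c\theta_cT_c$ is therefore within $1/30$ of $\varphi_1$ in $C^1$.

For noninteger $t_l$, the signs of $\sin(\pi t_l/2^j)$, $0\le j\le k+2$, give the binary digits of $\lfloor t_l\rfloor$ modulo $2^{k+3}$. These determine the grid point. A polynomial-size Boolean circuit computes the coefficients of $T_c$ from them. Replace its NAND gates by $1-ab$. Replace each sign by the $K$-fold iterate $S_K$ of $s\mapsto(3s-s^3)/2$.

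The map $S_K$ preserves $[-1,1]$ and has derivative at most $1.5^K$ there. If $|s|\ge1.4^{-K}$ and $K$ is large, it is within $2^{-K}$ of the sign function in value and derivative. Indeed, each iteration multiplies $|s|$ by at least $1.46$ until it reaches $1/4$, which takes at most $0.9K$ steps. The iterates then converge quadratically to $\pm1$, where the derivative of the cubic vanishes.

Call the resulting function $\tilde T_c$. There is $U_1=2^{\rm poly}$, independent of $K$, for which the following bounds hold.

- Everywhere on the square, $|\tilde T_c|\le U_1$ and $|\nabla\tilde T_c|\le U_1\,1.5^K$.
- If both $t_l$ are at distance at least $2^{k+1}1.4^{-K}$ from $\mathbb Z$, then $\tilde T_c$ is within $U_12^{-K}$ of $T_c$ in value and gradient.
- At all other points, $\theta_c\le U_1\,1.4^{-2K}$ and $|\nabla\theta_c|\le U_1\,1.4^{-K}$.

Since $1.5<1.4^2$, a polynomial $K$ makes $\sum_c\theta_c(\tilde T_c-T_c)$ smaller than $1/30$ in $C^1$.

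Finally, each sine can be obtained by repeated complex squaring from $e^{\mathrm i\tau}$, where $\tau$ is affine in $x$ and $|\tau|\le1$. Replace these exponentials by rational Taylor approximations. The remaining circuit has polynomial size and wires bounded by $2^{\rm poly}$. As in step 1, it amplifies small $C^1$ errors by at most $2^{\rm poly}$. Polynomially many terms and bits therefore keep this last error below $1/30$.

**4) PLS-hardness.** Apply step 1 to this circuit, with $U$ also bounding its wires on the square, and with

$$\psi=X_{\rm out}^2+|x|^2,\qquad\Psi=\tilde\varphi^2+|x|^2.$$

Choose $\beta,\nu,\varepsilon$ so that $W\sqrt{8/\beta}$, $W\beta\nu^2$ and $W\varepsilon$ are at most $1/3$. By (18) and (19), $f(g(0,0))\le2.1^2+1/3$. Evaluating the circuit at zero with polynomially many bits therefore gives a rational $\hat g$ with $f(\hat g)\le8$.

Any answer to RICCATI-DESCENT has $f(g)\le f(\hat g)\le8$. All terms in (18) are nonnegative, so $|x|\le3$ and $|e|\le\sqrt{8/\beta}$. By (19),

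$$|2\tilde\varphi\nabla\tilde\varphi+2x|\le1.$$

Since $\tilde\varphi\ge0.9$, we obtain $|\nabla\varphi_1(x)|\le7/1.8+0.1<4$. Hence $|\nabla\varphi(4x/\delta)|\le\delta$, as required.

**5) Membership in PLS.** In any rational two-stage problem, positive definiteness of $q(\cdot,0)$ and (13) give

$$f(g)\ge2^{-\rm poly}|g|^2-2^{\rm poly}.$$

The set $\{f\le f(\hat g)\}$ thus has radius at most $2^{\rm poly}$. On its unit neighborhood, the Hessian of $f$ is bounded by a computable $H_0=2^{\rm poly}$.

Take as feasible points the elements of $\hat g+\tau\mathbb Z^N$ in this set, where $0<\tau\le1$. Let two points be neighbors if they differ by $\pm\tau$ in one coordinate. At a local minimum, $|\partial_if|\le H_0\tau/2$ for every $i$. By (8) and (13), a suitable $\tau=2^{-\rm poly}$ makes each local minimum an answer to RICCATI-DESCENT. ∎
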